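# Risk aversion in one-armed bandit problems with saving and borrowing

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent chooses at each period $t$ between a certain arm and a random arm, and receives a gain $G_t$. Chancelier, De Lara and de Palma [3] let him maximize $\mathbb E[\sum_{t}\rho^tU(G_t)]$. They prove that, of two agents who meet the same outcomes, the more risk averse never spends more time on the random arm. We call this the *ranking property*. Their agent must consume each gain at once. We ask for which pairs of agents the property survives when they may save and borrow at the interest rate $1/\rho-1$. For smooth utility functions satisfying the Inada conditions, and arms with finitely many possible gains, we obtain the following answers.

- If consumption cannot be negative, it survives for no pair of distinct agents. For each pair there is a Bayesian arm on which the more risk averse agent always spends at least as much time as the other, and sometimes infinitely more.
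- If consumption may be any real number, and one of the agents has nonincreasing absolute risk aversion, it survives if and only if a utility function with constant absolute risk aversion (CARA) lies between theirs. When leaving the random arm is irreversible, exactly one more family of pairs is ranked: those in which one agent is a poorer copy of the other.

At this interest rate, an agent who stays on the certain arm consumes a constant amount. The use of Jensen's inequality in [3] therefore remains valid between agents of equal wealth. But two agents who start with the same wealth, and receive the same gains, need not remain equally wealthy.

We know of no earlier characterization of this kind. Keller, Novák and Willems [6] exhibit a bandit in which a more risk averse agent is more willing to use the risky arm. They trace the effect to the information that the arm produces, whereas ours comes from saving. Models of entrepreneurship combine saving with optimal exit, with learning [4] or without it [9, 10], but are concerned with other questions than which pairs of agents are ranked on every arm. The link between saving and the curvature of marginal utility is that of Kimball [7]. Separation by a CARA utility function is the comparison of risk aversion used by Aumann and Serrano [1], who allow the two wealth levels to be arbitrary. Its sufficiency here is easy. Its necessity is not, because every difference in wealth must be produced by the agents' own optimal decisions, on an arm whose gains are exchangeable.

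The student of [3], who decides each year whether to go on studying, illustrates the mechanism. Give him access to loans. A bold student borrows heavily against a career that he hopes for, while a cautious one lives frugally. After a few uneventful years they hold the same beliefs. The bold student may now be too indebted to risk one more year, while the cautious one can afford it.

Such reversals are not confined to rare histories. Take an agent with constant relative risk aversion (CRRA) $\gamma$, and a certain gain equal to 1. For a family of arms with two outcomes and known law, whose attractiveness is measured by a number $\theta>\gamma$, the probability that he ever abandons the random arm tends to $(\gamma/\theta)^\gamma$ as the stakes become small. This limit *decreases* with $\gamma$ on $]0,\theta/e[$.

The characterization is Theorem 1 (Section 2). The probability of quitting is computed in Proposition 2 (Section 3).

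## 2 Comparison of utility functions and strategies when the agent can save

Let $I$ be either $\mathbb R$ or $]0,+\infty[$. A *utility function* is a $C^2$ function $U:I\to\mathbb R$ such that $U''<0$ and $u:=U'$ maps $I$ onto $]0,+\infty[$ (the Inada conditions). If $I=]0,+\infty[$, we set $U(0)=U(0+)$, and $U(x)=-\infty$ for $x<0$. The absolute risk aversion [8] is $A=-U''/U'$.

The *certain arm* yields $x_C\in I$. The *random arm* yields $X_n$ when it is selected for the $n$-th time, where $(X_n)_{n\ge1}$ is any process with values in a finite subset of $I$. Its *state* $s$ is the list of gains that it has yielded so far. The arm is *Bayesian* if the $X_n$ are i.i.d. conditionally on their unknown law, which is drawn from a finitely supported prior. We only consider histories of positive probability.

At period $t$, the agent selects an arm, receives $G_t$, and then consumes $c_t$. We measure his *wealth* $a_t$ by the constant consumption that he could afford on the certain arm. He starts without savings or debt. With $\rho\in]0,1[$ and $\xi_t:=(1-\rho)(G_t-x_C)$, his budget is

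$$a_0=x_C,\qquad m_t:=a_t+\xi_t=(1-\rho)c_t+\rho a_{t+1}. \tag{1}$$

We call $m_t$ his *cash*. A *plan* prescribes the arm and the consumption as functions of the gains already observed. To exclude Ponzi schemes, we require $|a_t|\le B(1+t)$ for some constant $B$ depending on the plan. Then

$$(1-\rho)\sum_{j\ge0}\rho^jc_{t+j}=a_t+\sum_{j\ge0}\rho^j\xi_{t+j}. \tag{2}$$

The agent maximizes $\mathbb E[(1-\rho)\sum_t\rho^tU(c_t)]$. We treat two regimes. Under *free switching*, both arms are always available. Under *final exit*, the random arm is lost once the certain arm has been selected.

Let $W(a,s)$ be the supremum of the criterion from wealth $a$ and state $s$, with the random arm available. Let $Q(a,s)$ be the supremum over the plans which begin with the random arm. The agent *quits* when he renounces the random arm for good, which is worth $U(a)$. An *optimal plan* is a maximizing plan which quits as soon as $W(a_t,s_t)=U(a_t)$, so that ties go to the certain arm. Optimal plans exist (Step 1 below). We denote by $N\le\infty$ the total number of periods spent on the random arm.

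Two agents (M) and (L), more and less risk averse, face the same sequence $(X_n)$. If one imposes $c_t=G_t$, the two regimes lead to the same behavior, and Proposition 2 of [3] reads $N^M\le N^L$.

**Theorem 1** *Let $U^M$ and $U^L$ be utility functions on $I$, with $A^M\ge A^L$ and $A^M\not\equiv A^L$. If $I=\mathbb R$, assume that $A^M$ or $A^L$ is nonincreasing. Consider the conditions*

*(S) $\ \inf A^M\ge\sup A^L$;*

*(T) $\ I=\mathbb R$ and, for some $b>0$, $A^M(x+b)=A^L(x)$ for all $x$.*

*For every $\rho\in]0,1[$, the following hold.*

*(i) If (S) holds, or if (T) holds and exit is final, then $N^M\le N^L$ almost surely, for all arms and all optimal plans.*

*(ii) In every other case, there are a certain arm and a Bayesian random arm for which all optimal plans satisfy*

$$N^M\ge N^L\ \text{ almost surely}\qquad\text{and}\qquad \mathbb P(N^M=\infty,\ N^L<\infty)>0.$$

When $I=]0,+\infty[$, the function $A^L=-(\log u^L)'$ is unbounded near 0, so (ii) always applies. This covers any two distinct CRRA agents. Two CARA agents satisfy (S). The functions $U^L(x)=-e^{-x}-e^{-2x}$ and $U^M(x)=-e^{-x}-2e^{-2x}$ satisfy (T), so they are ranked under final exit but not under free switching. For all pairs, Step 2 shows that $N^L=0$ implies $N^M=0$.

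**Proof.** We omit the superscripts when an argument applies to either agent. Step 2 proves (i). Steps 3 to 5 find a sequence of beliefs which makes (M) richer than (L), by enough to reverse their attitudes to a small gamble. Steps 6 and 7 produce these beliefs as posteriors of a Bayesian arm.

***Step 1. Optimal plans.*** Let $K$ be the largest possible value of $|X_n-x_C|$, so that $|\xi_t|\le(1-\rho)K$. We show that maximizing plans exist, and that they all satisfy

$$|c_t-a_{t+1}|\le K,\qquad |a_{t+1}-a_t|\le2(1-\rho)K. \tag{3}$$

Fix $B\ge|x_C|$. There are finitely many histories of each length, so the plans with constant $B$ form a compact set for pointwise convergence. The criterion is upper semicontinuous on it, by Fatou's lemma. Take a maximizer in this set. Its value is at least $U(x_C)$, hence finite. With $\sigma_t=c_t-a_{t+1}$, equation (1) gives

$$a_{t+1}-a_t=\xi_t-(1-\rho)\sigma_t,\qquad \rho\sigma_{t+1}=\sigma_t+c_{t+1}-c_t-\xi_{t+1}.$$

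Suppose that $\sigma_t>K$ at some history. Then $a_{t+1}<a_t$, so we may slightly raise $a_{t+1}$ alone without leaving the set. This would improve the plan if all possible values of $c_{t+1}$ were smaller than $c_t$. Hence some continuation has $c_{t+1}\ge c_t$, and there $\sigma_{t+1}-K\ge(\sigma_t-K)/\rho$. By iteration, $\sigma_t$ grows geometrically along a path, which contradicts the linear bound on wealth. The case $\sigma_t<-K$ is symmetric.

This proves (3). The maximum is therefore the same for all $B\ge|x_C|+2K$, and is a global maximum. Quitting at the first history where $W=U$ does not change the value, so optimal plans exist. The same perturbation, in both directions, shows that every maximizing plan satisfies the Euler equation

$$u(c_t)=\mathbb E[u(c_{t+1})\mid G_0,\dots,G_t] \tag{4}$$

wherever the consumptions involved lie in $I$. Finally, (2) and Jensen's inequality give $W(a,s)\le U(a+K)$.

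***Step 2. Proof of (i).*** Let $d$ be a real number, with $d=0$ if $I\ne\mathbb R$, such that $A^M(\cdot+d)\ge A^L$. Then $u^M(\cdot+d)/u^L$ is nonincreasing. Hence, for $a\in I$ and all $x$,

$$U^M(x+d)-U^M(a+d)\le\frac{u^M(a+d)}{u^L(a)}\big(U^L(x)-U^L(a)\big).$$

Subtracting $d$ from all consumptions and wealths turns a plan starting from $a+d$ into a plan starting from $a$. It follows, in the manner of [3], that

$$W^L(a,s)=U^L(a)\ \Longrightarrow\ W^M(a+d,s)=U^M(a+d). \tag{5}$$

Under (S), we have $I=\mathbb R$, and (5) holds for every $d$. So if (L) quits in state $s$, then (M) quits on reaching $s$, whatever his wealth.

Now assume (T) and final exit. After an affine normalization, $U^M(\cdot+b)=U^L$, and so $W^M(\cdot+b,s)=W^L(\cdot,s)$. We claim that $a^M_t-b<a^L_t$ as long as both agents have selected only the random arm. This holds for $t=0$. For the induction we use the classical monotonicity argument for nonconcave growth models [5].

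Let $m,c,a$ denote $m^L_t,c^L_t,a^L_{t+1}$. Let $m',c',a'$ denote the same quantities for (M), each reduced by $b$, so that $m'<m$. Both $(c,a)$ and $(c',a')$ maximize $(1-\rho)U^L(c)+\rho W^L(a,s_{t+1})$, under their respective budgets. With $f(x)=U^L(x/(1-\rho))$, the sum of the two optimality inequalities gives

$$f(m-\rho a)+f(m'-\rho a')\ge f(m-\rho a')+f(m'-\rho a).$$

Strict concavity excludes $a'>a$. If $a'=a$, then (M) could adopt the continuation of (L), shifted by $b$, without loss. Then (4) would give $c'=c$, hence $m'=m$. Thus $a'<a$, which proves the claim.

Both risk aversions are nonincreasing under (T). So $d=a_t^M-a_t^L<b$ satisfies $A^M(\cdot+d)=A^L(\cdot+d-b)\ge A^L$, and (5) proves (i).

***Step 3. An auxiliary problem.*** For a function $f$ and $y>0$, put $f^*(y)=\sup_a(f(a)-ya)$. The function $U^*$ is finite and $C^2$. At $y=u(x)$, we have $U^*(y)=U(x)-yx$ and $(U^*)''(y)=1/(yA(x))$. Whenever $0\le\lambda<1$ and $(1-\lambda)c+\lambda a=m$,

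$$\begin{aligned}(1-\lambda)U(c)+\lambda f(a)&\le ym+(1-\lambda)\big(U(c)-yc\big)+\lambda f^*(y)\\ &\le ym+(1-\lambda)U^*(y)+\lambda f^*(y).\end{aligned} \tag{6}$$

Consider an agent who has just selected the random arm, and has cash $m$ in state $s$. If he next selects it $j$ periods later, he learns nothing in between, and so consumes a constant $c$ until then. Put $\lambda=\rho^j$, with $\lambda=0$ if he quits, and let $a$ be his wealth at that next selection. An optimal plan thus maximizes

$$(1-\lambda)U(c)+\lambda Q(a,s)\quad\text{subject to}\quad(1-\lambda)c+\lambda a=m,\quad\lambda\in\Lambda. \tag{7}$$

Here $\Lambda=\{0,\rho\}$ under final exit, and $\Lambda=\{0,\rho,\rho^2,\dots\}$ under free switching.

Let $Y$ be a random variable with finitely many values, all nonzero, and all positive if $I\neq\mathbb R$. The auxiliary problem is (7) with $Q(a,s)$ replaced by $V_Y(a):=\mathbb E[U(a+Y)]$. Let $\Phi_Y(\lambda,m)$ be its value for fixed $\lambda$, so that $\Phi_Y(0,m)=U(m)$.

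Both $u$ and $V_Y'$ are decreasing bijections onto $]0,+\infty[$. Hence, for $0<\lambda<1$ and $m\in I$, the budget and the equations $u(c)=V_Y'(a)=y$ have a unique solution, which is continuous in $m$. It gives equality in (6) with $f=V_Y$. So $(c,a)$ is the unique maximizer, and $\partial_m\Phi_Y(\lambda,m)=y$. We call $y$ the *multiplier*.

For $m,a\in I$, we say that $Y$ *leads from $m$ to $a$* if $\Phi_Y(\cdot,m)$ has a unique maximizer in $\Lambda$, this maximizer is positive, and the corresponding wealth is $a$. For $a,c\in I$, we have

$$Y>0\ \text{ and }\ u(c)=\mathbb E[u(a+Y)]\quad\Longrightarrow\quad Y\text{ leads from }(1-\rho)c+\rho a\text{ to }a. \tag{8}$$

Indeed, take $y=u(c)$. Then $V_Y^*(y)\ge V_Y(c)-yc>U^*(y)$. So the last bound in (6) is strictly increasing in $\lambda$, and it is attained at $\lambda=\rho=\max\Lambda$.

We shall also use small gambles, for either choice of $I$. For $\theta,h>0$, let $Y_{\theta,h}$ equal $h$ with probability $1/(1+e^{-\theta h})$, and $-h$ otherwise. Writing $Y=Y_{\theta,h}$, we have

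$$\mathbb E[e^{-\theta Y}]=1,\qquad \mathbb E[Y]=-\mathbb E[Ye^{-\theta Y}]=h\tanh(\theta h/2).$$

Put $r(y)=\mathbb E[U^*(ye^{-\theta Y})+ye^{-\theta Y}Y]-U^*(y)$. Taking expectations in $U(a+Y)\le U^*(ye^{-\theta Y})+ye^{-\theta Y}(a+Y)$ gives $V_Y^*\le U^*+r$. By Taylor's formula, as $h\to0$, locally uniformly in $x\in I$ and with $y=u(x)$,

$$\begin{aligned}V_Y(x)-U(x)&=\tfrac12\,y\,h^2\big(\theta-A(x)\big)+o(h^2),\\ V_Y^*(y)-U^*(y)\le r(y)&=\tfrac12\,y\,\theta h^2\Big(\frac{\theta}{A(x)}-1\Big)+o(h^2).\end{aligned} \tag{9}$$

***Step 4. Widening the gap between the agents.*** From now on we are in case (ii). A *move* consists of a variable $Y$ which leads (L) from some $m$ to some $a$, and leads (M) from $m+d$ to $a+d'$, where $d,d'\ge0$. It takes the *gap* from $d$ to $d'$. A gap is *attainable* if it is obtained from 0 by finitely many moves, the first of which has $Y>0$. For the moment, only the gaps of successive moves have to match, and not their levels $m$ and $a$. Our aim is to attain a point of

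$$D=\{d\ge0:\ A^M(x+d)<A^L(x)\text{ for some }x\in I\}.$$

*Claim. Let $d^*\ge0$. Suppose that, for every $d\in[0,d^*]$, there is an $x$ with $A^M(x+d)>A^L(x)$. Then, for some $\eta>0$, every gap in $]0,d^*+\eta]$ is attainable.*

For a variable $Z$ with finitely many values in $I$, define $\pi^i(Z)$ by $u^i(\pi^i(Z))=\mathbb E[u^i(Z)]$, as in [7]. Put

$$\Delta(d,Z)=(1-\rho)\big(\pi^L(Z)+d-\pi^M(Z+d)\big).$$

Take $a\in I$ below all the values of $Z$. By (8), $Y=Z-a$ leads (L) from $m=(1-\rho)\pi^L(Z)+\rho a$ to $a$, and leads (M) from $m+d-\Delta(d,Z)$ to $a+d$. It thus takes the gap from $d-\Delta(d,Z)$ to $d$.

Fix $d\in[0,d^*]$, and define a positive function $g$ on $]0,+\infty[$ by $g(u^L(x))=u^M(x+d)$. At $y=u^L(x)$,

$$\frac{yg'(y)}{g(y)}=\frac{A^M(x+d)}{A^L(x)},$$

and this exceeds 1 somewhere. A positive concave function on $]0,+\infty[$ satisfies $yg'(y)\le g(y)$, so $g$ is not concave. Hence some $Z$ with two values satisfies $\mathbb E[g(u^L(Z))]>g(\mathbb E[u^L(Z)])$, which means that $\Delta(d,Z)>0$.

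By continuity in $d$ and compactness, there is an $\eta>0$ such that every $d\in[0,d^*+\eta]$ admits a $Z$ with $\Delta(d,Z)\ge\eta$. Contracting $Z$ continuously to its mean, we can give $\Delta(d,Z)$ any value in $[0,\eta]$. Any gap in $]0,d^*+\eta]$ is therefore attained by equal increments of size at most $\eta$. This proves the Claim.

Suppose that (T) fails. If $I=]0,+\infty[$, every $d>0$ belongs to $D$, because $A^L$ is unbounded near 0. If $I=\mathbb R$, the failure of (S) gives $x,x'$ with $A^M(x')<A^L(x)$. Since $A^M\ge A^L$ and one of them is nonincreasing, $x'>x$. In both cases $D$ is nonempty.

Let $d^*=\inf D$. For $d\in[0,d^*]$ we have $A^M(\cdot+d)\ge A^L$, using continuity at $d^*$. These two functions differ: by assumption if $d=0$, and because (T) fails if $d>0$. By the Claim, some point of $D$ is attainable.

***Step 5. Overtaking under (T) and free switching.*** Write $U=U^L=U^M(\cdot+b)$. Its risk aversion $A$ is nonincreasing and not constant, so it has no period. By the Claim, every gap in $]0,b[$ is attainable. Moreover, every gap above $b$ belongs to $D$. It is thus enough to find $Y$ and $m'<m<m'+b$ such that, for the utility function $U$, the variable $Y$ leads from $m$ to $a$ and from $m'$ to some $a'>a$. This is a move from the gap $b+m'-m\in]0,b[$ to the gap $b+a'-a>b$.

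Choose $x_1<x_2$ and $\theta$ with $A(x_1)>\theta>A(x_2)$, such that $A$ is not identically $\theta$ on any interval. This last requirement excludes only countably many values. Take $Y=Y_{\theta,h}$ and put $F(m)=\sup_{\lambda\in\Lambda}\Phi_Y(\lambda,m)$. For small $h$, (6) and (9) give $F(x_1)=U(x_1)$ and $F(x_2)>U(x_2)$.

Since $\Phi_Y(\lambda,m)\le U(m+\lambda h)$, the function $F$ is continuous, and only finitely many $\lambda$ can be maximizers near a point where $F>U$. Let $m_0$ be the largest point of $[x_1,x_2]$ where $F=U$.

Suppose that the maximizer $\lambda$ is unique at each point of $]m_0,x_2]$. It is then locally constant, hence constant, and it is positive. By continuity, $\Phi_Y(\lambda,m_0)=U(m_0)$. Let $(c,a)$ attain this value. If $c\ne m_0$, keep $a$, replace $\lambda$ by $\rho\lambda$, and replace $c$ by

$$\frac{\rho(1-\lambda)c+(1-\rho)m_0}{1-\rho\lambda}.$$

The budget still holds. By strict concavity, the new value exceeds $\rho\,\Phi_Y(\lambda,m_0)+(1-\rho)U(m_0)=F(m_0)$, which is impossible. So $c=a=m_0$, and therefore

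$$\mathbb E[U(m_0+Y)]=U(m_0),\qquad\mathbb E[u(m_0+Y)]=u(m_0).$$

Now $u$ is a convex function of $U$, with slope $-A$. Equality in Jensen's inequality forces $A$ to equal a constant $\alpha>0$ on $[m_0-h,m_0+h]$. Then $\mathbb E[e^{-\alpha Y}]=1$, so $\alpha=\theta$, which we have excluded.

Hence there is a point $\bar m$ with $F(\bar m)>U(\bar m)$ at which several $\lambda$ are maximizers. Their wealths $a$ are distinct. Indeed, two maximizers with the same $a$ would have the same $c$. Their budgets would give $c=a=\bar m$, and the equality of their values would give $F(\bar m)=U(\bar m)$.

Recall that $\partial_m\Phi_Y=V_Y'(a)$, which is strictly decreasing in $a$. Just to the right of $\bar m$, the unique maximizer is thus the one with the smallest $a$. Just to the left, it is the one with the largest $a$. Any $m'<\bar m<m$ close enough to $\bar m$ have the required property.

***Step 6. Construction of the arm.*** In all cases, we now have finitely many moves which take the gap from 0 to some $d\in D$. Choose $x\in I$ and a new $\theta$ with $A^M(x+d)<\theta<A^L(x)$. Choose $\zeta>0$ so small that $m-\zeta\in I$, both for $m=x$ and for the starting cash $m$ of (L) in each move, and so that $\zeta/(1-\rho)$ is not a value of any of their variables $Y$.

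We want each move to start from $a+\zeta$, where $a$ is the end point of the preceding move. For $a<m$ in $I$, (8) shows that the constant $Y=(m-a)/(1-\rho)$ leads (L) from $m$ to $a$ and leaves any gap unchanged. Such a move can replace the starting cash $m$ by any $m'<m+\zeta$ with $m'-\zeta\in I$. Moreover, $Y\ne\zeta/(1-\rho)$ if $m'\ne m$.

Inserting finitely many of these moves, we obtain variables $Y_1>0,Y_2,\dots,Y_{n-1}$ and cash levels $m_k^i$ such that

$$m_1^M=m_1^L,\qquad m_n^L=x,\qquad m_n^M=x+d,$$

and $Y_k$ leads agent $i$ from $m_k^i$ to $a_k^i:=m^i_{k+1}-\zeta$. Put

$$x_C=m_1^L-\zeta,\qquad z=x_C+\zeta/(1-\rho).$$

Let $Y_n=Y_{\theta,h}$ for a new $h<\zeta$, and write $V_k$ for $V_{Y_k}$. By (9), we can take $h$ so small that $x_C-h/(1-\rho)$ and all the $a_k^i-h$ belong to $I$, and

$$V_n^M(x+d)>U^M(x+d),\qquad (V_n^L)^*(u^L(x))<(U^L)^*(u^L(x)). \tag{10}$$

The random arm has one *type* $(k,w)$ for each $k\in\{1,\dots,n\}$ and each value $w$ of $Y_k$. Let $\varepsilon>0$ be small. Type $(k,w)$ has prior weight proportional to $\varepsilon^{k^2}\,\mathbb P(Y_k=w)$. At each selection it yields $z$ with probability $\varepsilon^{2(n+1-k)}$, and otherwise it yields

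$$\chi(w)=\begin{cases}x_C+w&\text{if }w>0,\\ x_C+w/(1-\rho)&\text{if }w<0.\end{cases}$$

All these gains lie in $I$, and $\chi(w)\ne z$. In the state $z^j$ made of $j$ gains equal to $z$, the posterior weight of $(k,w)$ is proportional to $\varepsilon^{(k-j)^2}\,\mathbb P(Y_k=w)$. As $\varepsilon\to0$, the posterior therefore converges to the law of $(j,Y_j)$ if $1\le j\le n$, and to that of $(1,Y_1)$ if $j=0$.

***Step 7. Optimal plans on this arm.*** At the first gain other than $z$, the two agents behave alike. If this gain exceeds $x_C$, so do all future gains, and neither agent ever quits. If it is below $x_C$, all remaining types have mean below $x_C$ for small $\varepsilon$. Then $W=U$ by (2) and Jensen's inequality, and both quit at once. It remains to follow the states $z^j$.

Write $Q_j^\varepsilon=Q(\cdot,z^j)$ and $V_0=V_1$. For $0\le j\le n$, as $\varepsilon\to0$,

$$\liminf Q_j^\varepsilon(a^\varepsilon)\ge V_j(a)\quad\text{if }a^\varepsilon\to a\text{ and }a-h\in I, \tag{11}$$

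$$\limsup\,(Q_j^\varepsilon)^*(y^\varepsilon)\le V_j^*(y)\quad\text{if }y^\varepsilon\to y>0. \tag{12}$$

For (11), use the following plan. Select the random arm and keep wealth constant as long as the gains exceed $x_C$. At the first lower gain, quit and consume the cash at every period. All consumptions remain in a compact subset of $I$, and under type $(k,w)$ the value tends to $U(a+w)$.

For (12), condition on the type, and let $x_C+\mu$ be its mean gain. A plan which begins with the random arm satisfies $\mathbb E[\sum_t\rho^t\xi_t]\le\max\{\mu,(1-\rho)\mu\}$, and this bound tends to $w$. By (2) and Jensen's inequality, there are $q,\delta\to0$ such that

$$Q_j^\varepsilon(a)\le(1-q)V_j(a+\delta)+q\,U(a+K)\quad\text{for all }a.$$

Thus $(Q_j^\varepsilon)^*(y)\le(1-q)(V_j^*(y)+y\delta)+q(U^*(y)+yK)$. The constant $K$ does not depend on $\varepsilon$, and $V_j^*$ and $U^*$ are finite and convex, hence continuous. This gives (12).

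Fix an agent and, for each $\varepsilon$, any optimal plan. At period 0, the random arm is worth at least $V_1(x_C)-o(1)$, by (11). Any other start is a choice in (7) with $m=x_C$ and $\lambda\le\rho$. By (6) and (12) with $y=V_1'(x_C)$, it is worth at most

$$V_1(x_C)-(1-\rho)\big(V_1^*(y)-U^*(y)\big)+o(1),$$

where $V_1^*(y)>U^*(y)$ because $Y_1>0$. So the agent selects the random arm at period 0. If it yields $z$, his cash is $m_1$.

Suppose that he reaches $z^j$, with $1\le j<n$, holding cash $m^\varepsilon\to m_j$. Let $(\lambda,c,a_j)$ solve the auxiliary problem for $Y_j$ and $m_j$. Let $(\lambda^\varepsilon,c^\varepsilon,a^\varepsilon)$ be his actual choice in (7), and $v^\varepsilon$ its value. By (11),

$$\liminf v^\varepsilon\ge\Phi_{Y_j}(\lambda,m_j)>U(m_j).$$

Since $v^\varepsilon\le U(m^\varepsilon+\lambda^\varepsilon K)$, the numbers $\lambda^\varepsilon$ stay away from 0, and so take finitely many values.

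Consider a sequence $\varepsilon\to0$ along which $\lambda^\varepsilon=\lambda'$, and let $y$ be the multiplier of $\Phi_{Y_j}(\lambda',m_j)$. By (6) and (12),

$$v^\varepsilon\le\Phi_{Y_j}(\lambda',m_j)-(1-\lambda')\big[U^*(y)-U(c^\varepsilon)+yc^\varepsilon\big]+o(1).$$

The bracket is nonnegative. Since $\lambda$ is the unique maximizer, $\lambda'=\lambda$ and the bracket tends to 0. By strict concavity, $c^\varepsilon\to c$, and so $a^\varepsilon\to a_j$. The agent therefore selects the random arm again and, if it yields $z$, his cash tends to $m_{j+1}$.

By induction, both agents reach $z^n$ when $X_1=\dots=X_n=z$. Their cash tends to $x$ for (L), and to $x+d$ for (M). For small $\varepsilon$, they now part.

- For (M), the choice $\lambda=\rho$, $c=a=m^\varepsilon$ is strictly better than quitting, by (10) and (11).
- For (L), take $y^\varepsilon=u^L(m^\varepsilon)$ in (6). Any choice with $\lambda>0$ is worth at most $U^L(m^\varepsilon)+\lambda\big[(Q_n^\varepsilon)^*(y^\varepsilon)-(U^L)^*(y^\varepsilon)\big]$. The bracket is negative, by (10) and (12), so he quits.

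The optimal plans were chosen arbitrarily. Hence, for small $\varepsilon$, these conclusions hold for all of them. We have $N^L=n<N^M$ if $X_1=\dots=X_n=z$, and $N^L=N^M$ otherwise. On the first event, $X_{n+1}=x_C+h$ with positive probability, and then $N^M=\infty$. This proves (ii). □

## 3 Risk aversion and the probability of quitting

The arm of Theorem 1 is tailored to the two agents, and separates them on an event of small probability. We now turn to the simplest arms, with two outcomes and nothing to learn. Without saving, an agent selects such an arm always or never. With saving, he quits if he becomes too poor.

**Proposition 2** *Let $U$ be a utility function whose risk aversion $A$ is strictly decreasing. Let $\theta=A(x_\theta)$, where $x_\theta\in I$ and $x_\theta<x_C$. Suppose that the gains of the random arm are i.i.d., with the law of $x_C+Y_{\theta,h}/(1-\rho)$. Then, in either regime and for any choice of optimal plans,*

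$$\lim_{h\to0}\mathbb P(N<\infty)=\frac{U'(x_C)}{U'(x_\theta)}.$$

**Proof.** Write $Y=Y_{\theta,h}$. Here $K=h/(1-\rho)$, and $W$ does not depend on the state. Fix $\delta>0$ with $x_\theta-3\delta\in I$.

*The agent does not quit at a wealth $a>x_\theta+h$.* On $[a-h,a+h]$ we have $A<\theta$, so $U$ is there a strictly convex function of $-e^{-\theta x}$. Since $\mathbb E[e^{-\theta Y}]=1$, we get $V_Y(a)>U(a)$. He can obtain $V_Y(a)$ by selecting the random arm once more.

*For small $h$, he quits at every wealth in $[x_\theta-2\delta,x_\theta-\delta]$.* Put $\omega=W^*-U^*$. By (2) and Jensen's inequality, $U\le W\le U(\cdot+\mathbb E[Y]/(1-\rho))$. Hence

$$0\le\omega(y)\le y\,\mathbb E[Y]/(1-\rho).$$

By (6) with $f=W$ and $\lambda=\rho$, holding cash $m$ is worth at most $y'm+U^*(y')+\rho\,\omega(y')$, for any $y'>0$. Take $y'=y$ after the certain arm, and $y'=ye^{-\theta Y}$ after the random arm. This bounds $\omega(y)$ by the larger of $\rho\,\omega(y)$ and $r(y)+\rho\,\mathbb E[\omega(ye^{-\theta Y})]$. As $\rho<1$,

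$$\omega(y)\le\max\big\{0,\ r(y)+\rho\,\mathbb E[\omega(ye^{-\theta Y})]\big\}. \tag{13}$$

Let $J=u([x_\theta-3\delta,x_\theta-\delta/2])$. By (9), there are $\beta,C>0$ such that $r\le-\beta h^2$ and $\omega\le Ch^2$ on $J$, for small $h$. Choose $\ell\ge1$ with $\rho^\ell C<\beta$. Let $y=u(a)$ with $a\in[x_\theta-2\delta,x_\theta-\delta]$. For small $h$, uniformly in $a$, all the points $ye^{j\theta h}$ with $|j|\le\ell$ lie in $J$. Iterating (13) $\ell$ times gives

$$\omega(y)\le\max\{0,\,-\beta h^2+\rho^\ell Ch^2\}=0.$$

Thus $W(a)\le U^*(y)+ya=U(a)$, as claimed.

*Marginal utility is a bounded martingale.* By (3), wealth moves by at most $2h$ per period, so it cannot jump over the interval above. For small $h$, we therefore have $a_t\ge x_\theta-2\delta$ and $c_t\ge x_\theta-3\delta$ at all times. By (4), $u(c_t)$ is a bounded martingale. Let $u_\infty$ be its limit. On $\{N<\infty\}$, we have $u(x_\theta+h)\le u_\infty\le u(x_\theta-2\delta)$.

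*On $\{N=\infty\}$, $u_\infty=0$ almost surely.* We adapt an argument of Chamberlain and Wilson [2]. By (2), for $t\ge1$,

$$R_t:=(1-\rho)\sum_{j\ge0}\rho^jc_{t+j}-c_{t-1}=a_t-c_{t-1}+\sum_{j\ge0}\rho^j\xi_{t+j},$$

and $|R_t|\le2K$ by (3). Let $\mathcal F_t$ be the information at the start of period $t$, and suppose that the random arm is selected at $t$. Each later $\xi_{t+j}$ has conditional mean in $[0,\mathbb E[Y]]$. So the conditional means of $R_t$ after $\xi_t=h$ and after $\xi_t=-h$ differ by at least $2h-\rho\,\mathbb E[Y]/(1-\rho)$. For small $h$, this exceeds $h$, and both outcomes have probability at least $1/3$. Hence $\mathbb E[\,|R_t|\mid\mathcal F_t]\ge h/3$.

Lévy's martingale convergence theorem, applied to $\sup_{t\ge t_0}|R_t|$ for each $t_0$, gives

$$\limsup_t\mathbb E[\,|R_t|\mid\mathcal F_t]\le\limsup_t|R_t|\quad\text{almost surely}.$$

So, almost surely on $\{N=\infty\}$, $R_t$ does not tend to 0. Then $c_t$ has no finite limit, and $u_\infty=0$.

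Since $\mathbb E[u_\infty]=\mathbb E[u(c_0)]$, we conclude that

$$\frac{\mathbb E[u(c_0)]}{u(x_\theta-2\delta)}\le\mathbb P(N<\infty)\le\frac{\mathbb E[u(c_0)]}{u(x_\theta+h)}.$$

By (3), $c_0\to x_C$ uniformly. Letting $h\to0$ and then $\delta\to0$ gives the result. □

Take a CRRA agent, with $U'(c)=c^{-\gamma}$, and let $x_C=1$. For $0<\gamma<\theta$, we have $x_\theta=\gamma/\theta$, and so

$$\lim_{h\to0}\mathbb P(N<\infty)=\Big(\frac\gamma\theta\Big)^{\gamma}.$$

The arm does not depend on $\gamma$. A more risk averse agent quits at a higher wealth $\gamma/\theta$, in agreement with [3]. But he also saves more, which the exponent reflects. The second effect prevails for $\gamma<\theta/e$. Table 1 shows the case $\theta=10$.

| $\gamma$ | 0.01 | 0.1 | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|---|---|
| $(\gamma/10)^\gamma$ | 0.933 | 0.631 | 0.224 | 0.100 | 0.040 | 0.026 | 0.168 |

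Table 1: Limiting probability of ever quitting, as a function of relative risk aversion.

Two consequences show that no approximate form of the ranking property holds across CRRA agents. First, fix $0<\gamma_L<\gamma_M$. By taking $\theta$ large and then $h$ small, we make the ratio $\mathbb P(N^L<\infty)/\mathbb P(N^M<\infty)$ as large as we wish, whereas the ranking property would bound it by 1. Second, fix $\varepsilon\in]0,1[$. Take $\gamma_M=1$ and $\theta=3/\varepsilon$, then $\gamma_L<1$ so small that $(\gamma_L/\theta)^{\gamma_L}>1-\varepsilon/3$, and finally $h$ small. With probability at least $1-\varepsilon$, the less risk averse agent eventually quits and the more risk averse agent never does.
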